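# ASYMPTOTIC NORMALITY OF T ESTIMATORS OF LOCATION AND SCATTER IN DIMENSION PROPORTIONAL TO THE SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

> *Abstract.* Dudley, Sidenko and Wang proved that in fixed dimension $d$ the $t_\nu$ estimators $(\mu_n,\Sigma_n)$ are asymptotically normal at every law in their domain. It is shown here that for fixed $\nu>1$ each contrast $u'\mu_n$ or $u'\Sigma_nv$ keeps its delta-method expansion, with the same centering and influence function, uniformly for $\nu+d\le(1-\delta)n$. The remainder is of order $n^{-1+\varepsilon}$. Two conditions are imposed on a standardized and $t$-weighted observation: its one-dimensional marginals have bounded moments of each order, and it is not nearly concentrated on two hyperplanes. The law itself can be skewed and arbitrarily heavy-tailed. A leave-one-out version of the estimator has the same expansion for all $\nu$ with $\nu+d\le(1-\delta)n$. Asymptotic normality and jackknife confidence intervals follow when the variance of the influence function is bounded below. Under a further moment condition on the radii, the rescaled inverse of the ordinary sample covariance matrix estimates, entry by entry, the inverse of the $t_{n-d}$ scatter functional.

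## 1. Introduction

The aim of this paper is nonparametric inference on location and scatter when the dimension $d$ is comparable to the sample size $n$. The parameters are the $t_\nu$ functionals $(\mu,\Sigma)$ of a law $P$ on $\mathbb R^d$. Building on Kent and Tyler (1991), Dudley, Sidenko and Wang (2009), cited below as DSW, showed that these functionals are analytic on a weakly open and dense set of laws. They deduced that for fixed $d$ the estimators $(\mu_n,\Sigma_n)$ are asymptotically normal, with no moment or symmetry assumptions.

Smoothness alone cannot carry that conclusion far as $d$ grows. The error of $\Sigma_n$ in operator norm is typically of order $\sqrt{d/n}$. A Taylor expansion then leaves a remainder of order $d/n$, which is negligible only if $d=o(\sqrt n)$. Such a restriction is often real. Without symmetry, regression estimators can have biases of order $d/n$ [Mammen (1989); Chang, Kuchibhotla and Rinaldo (2023)]. When $d/n$ has a positive limit their variances change as well [El Karoui et al. (2013)].

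It turns out that neither effect occurs for linear contrasts of $t$ estimators. Standardize $P$ so that $\mu=0$ and $\Sigma=I$, let $X$ have law $P$, and put
$$Z:=\Big(\frac{\nu+d}{\nu+|X|^2}\Big)^{1/2}(X',1)'.$$
Suppose that, uniformly over unit vectors $u,v$, the moments of $v'Z$ of each order are bounded and $E\min\{(u'Z)^2,(v'Z)^2\}$ is bounded below. Then for fixed $\nu$, and uniformly for $\nu+d\le(1-\delta)n$, the errors of $u'\mu_n$ and $u'\Sigma_nv$ equal the averages of the influence functions of DSW, up to a remainder of order $n^{-1+\varepsilon}$ (Theorem 12). So the classical expansion holds although about $d^2/2$ parameters are fitted to a sample not much larger than $d$. Normal approximation and confidence intervals follow for contrasts whose asymptotic variance is bounded below (Corollary 13). The two conditions hold on a nonparametric class of laws with arbitrary tails (Proposition 3).

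For growing $\nu\le\sqrt n$ the bound on the remainder becomes $\nu n^{-1+\varepsilon}$. A leave-one-out estimator, defined in Section 2, has remainder $n^{-1+\varepsilon}$ however $\nu$ grows, subject to $\nu+d\le(1-\delta)n$. The endpoint $\nu=n-d$ needs a further moment condition. There the result says that the inverse sample covariance matrix and Hotelling's statistic are governed by the $t_{n-d}$ functionals, and not by the mean and covariance (Corollary 14).

The closest earlier work is as follows. Dümbgen (1998) gave an expansion of Tyler's scatter functional that is uniform in $d$, and applied it with $d/n\to0$. For $d$ proportional to $n$, the weights and spectra of M-estimators of scatter were studied by Couillet, Pascal and Silverstein (2015), Zhang, Cheng and Singer (2016), Louart and Couillet (2022), and Romanov, Kur and Nadler (2023). Those papers assume ellipticity, independent coordinates, or a form of concentration of measure. Under such assumptions quadratic forms in an observation, given its radius, are nearly constant. Concentration of quadratic forms is also assumed in the resolvent laws of Fan et al. (2026) and Ma and Misiakiewicz (2026). It is not assumed here. Boedihardjo (2015) used marginal moment bounds to find limiting spectra. Niu et al. (2025, Theorem 3.1) obtained a fixed-point equation, of the same form as the $t$ equation, for the expected inverse of a row-sampled matrix, with sample size at least of order $d\log d$. Koltchinskii and Li (2023) give general bias corrections for smooth functionals in high dimension. I know of no earlier central limit theorem for $t$ estimators, centered at the functional of a general law, with $d$ proportional to $n$.

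The proof has three steps. Section 4 treats the sample weighted by its population weights. Observations are added one at a time while a multiple of the identity is removed, in the spirit of Srivastava and Vershynin (2013) and von Soosten and Warzel (2019). Section 5 shows that the estimated weights are close to the population weights, by a nonlinear form of the contraction inequality of Dobrushin (1956). Section 6 obtains the expansion from a second-moment version of fluctuation averaging [Erdős et al. (2013)].

## 2. Definitions and preliminaries

Results of DSW are quoted with the numbering of their long version, arXiv:0801.3052. Other known inequalities are stated in the Appendix as (F1)–(F4). For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\rm tr}$ is the trace norm, and $\le$ is the order of quadratic forms. For random variables, $\|\cdot\|_k$ is the $L^k$ norm.

Let $\nu>1$ and
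$$p:=d+1,\qquad \kappa:=\nu-1,\qquad a:=\nu+d=\kappa+p .$$
Let $\mathcal V$ be the set of laws $P$ on $\mathbb R^d$ with $P(J)<(\nu+q)/a$ for each affine subspace $J$ of dimension $q<d$. For $X$ with law $P$ let $z:=(X',1)'$. By DSW (Theorems 3 and 6, Propositions 4 and 5), $P\in\mathcal V$ if and only if the equation
$$A=a\,E\,\frac{zz'}{\kappa+z'A^{-1}z}\tag{1}$$
has a positive definite solution. The solution is then unique, and it defines the $t_\nu$ functionals through
$$A=\begin{pmatrix}\Sigma+\mu\mu'&\mu\\ \mu'&1\end{pmatrix}.\tag{2}$$

Always assume $P\in\mathcal V$. All estimators below are affinely equivariant, so except in Section 3 and the final Example we take $\mu=0$ and $\Sigma=I$, that is, $A=I$. Put
$$s:=|z|^2,\qquad U:=a/(\kappa+s),\qquad Z:=\sqrt U\,z .$$
With $e_p$ the last standard basis vector of $\mathbb R^p$,
$$EZZ'=I,\qquad U=(e_p'Z)^2,\qquad |Z|^2+\kappa U=a.\tag{3}$$
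Let $X_1,\dots,X_n$ be i.i.d. $(P)$, where $n\ge a$, and define $z_i,s_i,U_i,Z_i$ accordingly. Put $\alpha:=a/n\le 1$ and $W:=(1-|Z|^2/n)^{-1}$.

Fix $0<\delta<1/2$ and finite constants $K_1,K_2,\dots$. The conditions to be used are:

**(C1)** $\|v'Z\|_k\le K_k$ for all $k$ and all unit vectors $v$.

**(C2)** $E\min\{(u'Z)^2,(v'Z)^2\}\ge\delta$ for all unit vectors $u,v$.

**(C3)** $\|W\|_k\le K_k$ for all $k$.

If $a\le(1-\delta)n$ then $W\le1/\delta$, so (C3) is automatic after enlarging the $K_k$.

**Definitions.** An event is *overwhelming* if for each $D$ its complement has probability at most $Cn^{-D}$. Write $Y\prec\phi$, or $Y=O_\prec(\phi)$, if $|Y|\le n^\varepsilon\phi$ is overwhelming for each $\varepsilon>0$. Write $Y=O_2(\phi)$ if for each $\varepsilon>0$ there is an overwhelming event $\Omega$ with $E(Y^21_\Omega)\le Cn^\varepsilon\phi^2$.

Constants may depend on $\varepsilon$, $D$, $\delta$ and the $K_k$. They do not depend on $n,d,\nu,P$, on indices, or on fixed unit vectors. Thus $\prec$ is preserved by maxima over polynomially many indices, and $O_\prec$ implies $O_2$. If $\phi\ge n^{-C}$ is nonrandom and $\|Y\|_k\le C_kn^C$ for all $k$, then by the Hölder and Markov inequalities
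$$Y\prec\phi\iff \|Y\|_k\le C_{k,\varepsilon}n^\varepsilon\phi\ \text{ for all }k,\varepsilon.\tag{4}$$
In that case $\prec$ is preserved by conditional expectations.

For $t\ge0$ let
$$g(t):=\frac{\alpha}{\kappa+t},\qquad h(t):=tg(t)=\alpha-\kappa g(t),\qquad f(t):=\frac{g(t)}{1-h(t)}=\frac{\alpha}{\kappa+(1-\alpha)t}.$$
For positive weights $w=(w_1,\dots,w_n)$ let
$$q_i(w):=z_i'\Big(\sum_{j\ne i}w_jz_jz_j'\Big)^{-1}z_i$$
when the inverse exists. The $i$th *leverage* is $w_iz_i'(\sum_jw_jz_jz_j')^{-1}z_i$. It equals $w_iq_i/(1+w_iq_i)$, and the leverages add up to $p$.

**Definition.** Both estimators have the form $\hat A=\sum_ig(t_i)z_iz_i'$.

* For the *ordinary $t$ estimator*, $t_i=z_i'\hat A^{-1}z_i$. This is (1) for the empirical measure.
* For the *leave-one-out $t$ estimator*, $t_i=q_i\big(f(t_1),\dots,f(t_n)\big)$.

The ordinary estimator will be considered only for $\alpha<1$. For it let $\rho(t):=(1-h(t))/(1-\alpha)=1+\kappa g(t)/(1-\alpha)$. For the leave-one-out estimator let $\rho\equiv1$. In either case put
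$$\rho_i:=\rho(t_i),\qquad w_i:=\rho_if(t_i),\qquad \hat S:=\sum_iw_iz_iz_i'.$$
The passage between in-sample and leave-one-out distances in the next proof is like that of Couillet, Pascal and Silverstein (2015).

**Proposition 1.** *(a) For either estimator, the leverages of $w$ are the $h(t_i)$, and*
$$q_i(w)=t_i/\rho_i,\qquad\sum_ih(t_i)=p,\qquad\sum_ig(t_i)=1.\tag{5}$$
*So $\hat A$ has the form (2) and defines estimators $(\hat\mu,\hat\Sigma)$.*

*(b) The leave-one-out estimator is unique if it exists. If it exists and $\alpha<1$, then the ordinary estimator exists.*

**Proof.** (a) For the leave-one-out estimator, $w_iq_i(w)=h(t_i)/(1-h(t_i))$, so the leverage is $h(t_i)$. For the ordinary estimator, $w_i=g(t_i)/(1-\alpha)$, so the leverage is $g(t_i)t_i=h(t_i)<1$. Then $q_i(w)=h(t_i)/[w_i(1-h(t_i))]=t_i/\rho_i$. Summing leverages gives $\sum h(t_i)=p$, and hence $\kappa\sum g(t_i)=a-p=\kappa$.

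(b) If $\alpha=1$ then $f$ is constant and uniqueness is clear. Let $\alpha<1$. Then $t\mapsto h(t)/f(t)$ is an increasing homeomorphism of $[0,\infty)$. Define $u_*$ by $u_*(h(t)/f(t)):=nf(t)$. This function is bounded, continuous and decreasing, and $ru_*(r)$ increases strictly to $a>p$ as $r\to\infty$. By (a), any solution has $z_i'\hat S^{-1}z_i=h(t_i)/f(t_i)$. So
$$\hat S=n^{-1}\sum_iu_*(z_i'\hat S^{-1}z_i)z_iz_i'.$$
By DSW (Propositions 1, 2 and 5, Theorem 3), for such a weight function this equation has at most one solution, and it has one only if the empirical measure is in $\mathcal V$. Finally, $\hat S$ determines the $t_i$. ∎

On symmetric $p\times p$ matrices define
$$\mathcal KB:=a^{-1}E[(Z'BZ)ZZ'],\qquad\mathcal HB:=B-\mathcal KB.$$
Up to a constant factor, $\mathcal H$ is the Hessian of DSW (Lemma 8). It is self-adjoint and positive definite. Differentiating (1) shows that the influence function of $A$ is
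$$\Psi(z):=\mathcal H^{-1}(ZZ'-I).$$
Condition (C2) gives a dimension-free form of their lemma.

**Lemma 2.** *Assume (C2). For each symmetric $T$ there are a symmetric $B$ and a real $\beta$ such that*
$$\|B\|_{\rm tr}\le(2/\delta)\|T\|_{\rm tr},\qquad\mathcal HB=T+\beta e_pe_p',\qquad\operatorname{tr}(T\Psi(z))=Z'BZ-\operatorname{tr}B.$$

**Proof.** Let $\Delta$ be symmetric with $e_p'\Delta e_p=0$. Its extreme eigenvalues satisfy $\lambda_-\le0\le\lambda_+$. Let $v_\pm$ be corresponding unit eigenvectors. Since $|Z|^2\le a$, the variable $Y:=Z'\Delta Z/a$ lies in $[\lambda_-,\lambda_+]$. Also
$$v_\pm'(\mathcal H\Delta)v_\pm=\lambda_\pm-E[(v_\pm'Z)^2Y].$$
The probability measures $(v_\pm'Z)^2dP$ have a common part of mass at least $\delta$. So the two expectations differ by at most $(1-\delta)(\lambda_+-\lambda_-)$. Hence $\|\Delta\|\le\lambda_+-\lambda_-\le(2/\delta)\|\mathcal H\Delta\|$.

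Thus the linear functional $\mathcal H\Delta\mapsto\operatorname{tr}(T\Delta)$, defined for such $\Delta$, has norm at most $(2/\delta)\|T\|_{\rm tr}$. By the Hahn–Banach theorem it is represented by a matrix $B$ with at most this trace norm. Then $\operatorname{tr}((\mathcal HB-T)\Delta)=0$ whenever $e_p'\Delta e_p=0$, so $\mathcal HB-T=\beta e_pe_p'$.

For $B_0:=I+\kappa e_pe_p'$, (3) gives $Z'B_0Z=a=\operatorname{tr}B_0$ and $\mathcal HB_0=\kappa e_pe_p'$. Therefore $e_p'\Psi e_p=0$, and $\operatorname{tr}(T\Psi)=\operatorname{tr}((\mathcal HB)\Psi)=Z'BZ-\operatorname{tr}B$. ∎

## 3. Laws satisfying the conditions

The conditions are affinely invariant, but they involve the functional of $P$. The following criterion does not.

**Proposition 3.** *Fix $K<\infty$, constants $K_k$, and any law on $[1,\infty)$. Let $R$ have that law. Let $Y\in\mathbb R^d$, which may depend on $R$ in any way, satisfy $\|v'Y\|_k\le K_k$ for all $k$ and unit $v$. Let $\xi$ be standard normal in $\mathbb R^d$ and independent of $(R,Y)$. Let $P$ be any law whose density is at most $K$ times that of $R(Y+\xi)$, and let $1<\nu\le Kd$.*

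*Then for $d\ge d_0$, (C1) and (C2) hold with suitable constants, and $cI\le A\le CI$. All these constants depend only on $K$, the $K_k$ and the law of $R$.*

**Proof.** Since $P$ has a density, $P\in\mathcal V$. We can realize $X=R(Y+\xi)$ under a probability measure at most $K$ times the original one. Let $M:=A^{-1}$ and $m:=\operatorname{tr}M$. Here $U=a/(\kappa+z'Mz)$, and $Z=\sqrt U\,M^{1/2}z$ up to a rotation.

Given $\eta>0$, there are $c_\eta>0$ and $C_\eta$ such that for every unit $v\in\mathbb R^p$,
$$\Pr(z'Mz>C_\eta m)\le\eta,\qquad\Pr(|v'z|<c_\eta)\le\eta.\tag{6}$$
For the first bound, restrict to an event $\{R\le r\}$ of high probability and use Markov's inequality. For the second, write $v=(v_1',v_2)'$ and take a small $\varepsilon$. If $|v_1|<\varepsilon$, then $|v_2|\ge1/2$, while $|v_1'X|\le1/4$ with high probability. If $|v_1|\ge\varepsilon$, then under the original measure $v'z$ is, given $(R,Y)$, normal with standard deviation at least $\varepsilon$.

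Multiplying (1) by $M$ and taking traces gives $E[z'Mz/(\kappa+z'Mz)]=p/a\ge1/(K+1)$. With (6) this yields $\kappa\le Cm$. Using (6) again, for unit $u,v$,
$$E\big[U\min\{(u'z)^2,(v'z)^2\}\big]\ge ca/m.\tag{7}$$
Taking $u=v$ gives $A\ge c(a/m)I$, so $\|M\|\le Cm/a$. For large $d$ the upper left $d\times d$ block $M_0$ of $M$ therefore has $\operatorname{tr}M_0\ge m/2$ and $l:=\operatorname{tr}M_0/\|M_0\|\ge cd$.

Put $\bar z:=z/R$. Then $U(v'z)^2\le a(v'\bar z)^2/\bar z'M\bar z$, and $v'\bar z$ has bounded moments. By (F4), under the original measure $\bar z'M\bar z$ is stochastically larger than $\xi'M_0\xi$. By concavity of the logarithm,
$$E\exp(-\lambda\,\xi'M_0\xi)\le(1+2\lambda\|M_0\|)^{-l/2},\qquad\lambda\ge0.$$
Integrating against $\lambda^{k-1}/\Gamma(k)$ gives $E(\xi'M_0\xi)^{-k}\le(2/\operatorname{tr}M_0)^k$ when $l\ge4k$. So by the Cauchy–Schwarz inequality
$$\|U(v'z)^2\|_k\le C_ka/m\qquad\text{for }d\ge d_k.\tag{8}$$
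For $k=1$ this says $A\le C(a/m)I$. Since $e_p'Ae_p=1$, the ratio $a/m$ is bounded above and below. Now (7) gives (C2), and (8) gives the $k$th bound in (C1) for $d\ge d_k$. For $d<d_k$ that bound follows from $|Z|^2\le a\le(K+1)d_k$. ∎

**Remark.** Membership in $\mathcal V$, which suffices in fixed dimension, does not suffice here. Let $d$ be odd, and let $P$ put mass $1/2$, normally distributed, on each of two affine subspaces of dimension $(d-1)/2$ whose affine hull is $\mathbb R^d$. Then $P\in\mathcal V$, the bound for each subspace being $1/2+\kappa/(2a)$. For fixed $\nu$ and $d/\sqrt n\to\infty$, one of the two sample proportions exceeds that bound with probability tending to 1. The ordinary estimator then does not exist. Condition (C2) excludes such laws.

## 4. The inverse of a weighted covariance matrix

From here on assume (C1)–(C3). The *population weights* are $w_i^0:=f(s_i)$. Since $g(s_i)=U_i/n$ and $h(s_i)=|Z_i|^2/n$, the weighted observations are
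$$x_i:=\sqrt{w_i^0}\,z_i=\sqrt{W_i/n}\;Z_i .$$
It will be shown that each fixed entry of $(\sum x_ix_i')^{-1}$ is close to that of $I$. The first lemma is stated for a general random vector because it will be used twice.

**Lemma 4.** *Let $n/2\le N\le n$. Let $Z$ be any random vector with $|Z|^2<N$ and $\|EZZ'-I\|\le N^{-1/2}$ which satisfies (C1), and (C3) with $W=(1-|Z|^2/N)^{-1}$. For i.i.d. copies of $Z$ let*
$$S_j:=\Big(1-\frac jN\Big)I+\frac1N\sum_{i\le j}W_iZ_iZ_i',\qquad0\le j\le N.$$
*There is a $c_0\ge5$, depending only on the $K_k$, with the following property. Let $L\ge1$ and $L^{c_0}\le N^{1/4}$, and let $\sigma$ be the first $j$ with $\lambda_{\min}(S_j)<1/L$, or $N+1$ if there is none. Then for each unit vector $u$,*
$$\max_{j<\sigma}|u'(S_j^{-1}-I)u|\prec L^{c_0}N^{-1/2}.$$

**Proof.** For $j<\sigma$ let $G_j:=S_j^{-1}$ and $F_j:=(S_j-I/N)^{-1}$. Then
$$\|F_j\|\le2\min\Big(L,\frac N{N-j}\Big),\qquad F_j-G_j=\frac{F_j^2}{N}-\frac{F_j^2G_j}{N^2}.\tag{9}$$
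Put $y:=Z/\sqrt N$ and $r_j(y):=y'(F_j-I)y$, so that $1+r_j(y)\ge1-|y|^2=1/W$. For $j<\min(\sigma,N)$, the Sherman–Morrison formula gives
$$G_{j+1}=F_j-\frac{F_jy_{j+1}y_{j+1}'F_j}{1+r_j(y_{j+1})}.$$
Let $E_y$ integrate over an independent copy of $y$, and let $b_j:=(E_y\,r_j(y)^2)^{1/2}$. Given the first $j$ observations, the mean of $G_{j+1}-G_j$ is $F_jR_jF_j/N-F_j^2G_j/N^2$, where
$$R_j:=I-EZZ'+E_y\Big[ZZ'\frac{r_j(y)}{1+r_j(y)}\Big].$$
With $K$ a bound for $\|(v'Z)^2W\|_2$ over unit $v$, the Cauchy–Schwarz inequality gives
$$\|R_j\|\le N^{-1/2}+Kb_j.\tag{10}$$

Let $M_j$ be the sum over $i<\min(j,\sigma)$ of the increments $G_{i+1}-G_i$ minus their conditional means. For $j<\sigma$,
$$F_j-I=M_j+\frac1N\sum_{i<j}F_iR_iF_i+O(L^3/N)\tag{11}$$
in operator norm. For $|u|\le1$ the martingale $u'M_ju$ has increments of $L^k$ norm at most $C_kL^2/N$. By (F1),
$$\big\|\max_j|u'M_ju|\big\|_k\le C_kL^2N^{-1/2}.$$
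Since $|y|\le1$, Minkowski's inequality gives the same bound for $m:=\max_j(E_y(y'M_jy)^2)^{1/2}$. Thus $m\prec L^2N^{-1/2}$.

Next,
$$|y'F_iR_iF_iy|\le\|R_i\|\,\|F_i\|\,y'F_iy\le\|R_i\|\,\|F_i\|\,(1+|r_i(y)|).$$
Only one factor $\|F_i\|$ appears here, which is essential. If $b_i\le1$ for all $i<j$, then (10) and (11) give
$$b_j\le m+CL^3N^{-1/2}+\frac{2K}N\sum_{i<j}\|F_i\|b_i .$$
By (9), $N^{-1}\sum_{i<j}\|F_i\|\le2(1+\log L)$. Gronwall's inequality then gives
$$b_j\le(m+CL^3N^{-1/2})(eL)^{4K}.$$
Take $c_0:=4K+5$. On an overwhelming event the right side is less than 1, so by induction the bound holds for all $j<\sigma$. Inserting it in (10) and (11), and using (9), proves the lemma. ∎

**Lemma 5.** *Let $S_j:=(1-j/n)I+\sum_{i\le j}x_ix_i'$. Then $\max_{j\le n}\|S_j^{-1}\|\prec1$. Also $\|(\sum_{i\le j}x_ix_i')^{-1}\|\prec1$ for $n-\sqrt n\le j\le n$.*

**Proof.** Fix a small $\varepsilon>0$. Let $\eta:=n^{-\varepsilon}$, $N:=\lceil(1-\eta)n\rceil$ and $\bar Z:=Z1\{W\le1/(2\eta)\}$. Then $|\bar Z|^2<N$ and
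$$(1-|\bar Z|^2/N)^{-1}\le\min(2W,1/\eta).$$
By (C1) and (C3), $\|E\bar Z\bar Z'-I\|\le N^{-1/2}$ for large $n$. Apply Lemma 4 to $\bar Z$ with $L:=\eta^{-2}$, and call its matrices $\bar S_i$. For $j:=\lfloor(1-\eta^2)N\rfloor$ we have $j<\sigma$ automatically. So on an overwhelming event all diagonal entries of $\bar S_j^{-1}$ are at most 2, and $\operatorname{tr}\bar S_j^{-1}\le2n$.

Let $Y:=n^{-1}\sum_{i\le j}Z_iZ_i'$, so that $\bar S_j\le2\eta^2I+2Y/\eta$. Let $V$ be spanned by the eigenvectors of $Y$ with eigenvalues at most $\eta^3$. The trace bound gives $\dim V\le8\eta^2n$.

Now let $Y_1$ be $n^{-1}\sum Z_iZ_i'$ over the next $m:=\lfloor\eta n/3\rfloor$ observations, which are independent of $V$. By (F3) with $b=\eta^2n$, and by (F2), on an overwhelming event
$$v'Y_1v\ge\eta|v|^2/4\ \text{ for }v\in V,\qquad\|Y_1\|\le1/\eta.$$
Write a unit vector as $v=v_1+v_2$ with $v_1\in V$ and $v_2\perp V$. If $|v_2|\ge\eta/8$, then $v'Yv\ge\eta^5/64$. Otherwise
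$$(v'Y_1v)^{1/2}\ge\sqrt\eta\,|v_1|/2-\sqrt\eta/8\ge\sqrt\eta/4.$$
So $Y+Y_1\ge(\eta^5/64)I$. Since $W_i\ge1$ and $j+m\le(1-\eta/2)n$, we get $\sum_{i\le k}x_ix_i'\ge(\eta^5/64)I$ for all $k\ge(1-\eta/2)n$. For smaller $k$, $S_k\ge(\eta/2)I$. As $\varepsilon$ was arbitrary, the lemma follows. ∎

For $J\subset\{1,\dots,n\}$ let
$$G^J:=\Big(\lambda I+\sum_{j\notin J}x_jx_j'\Big)^{-1}.$$
Here $\lambda=0$, except in the proof of Lemma 11, where $\lambda=n^{-2}$. Write $G$, $G^i$, $G^{ij}$ and $G^{Jk}$ for the index sets $\emptyset$, $\{i\}$, $\{i,j\}$ and $J\cup\{k\}$.

**Proposition 6.** *Let $|J|\le\sqrt n-1$. For either value of $\lambda$:*

*(a) $\|G^J\|\prec1$, and $u'(G^J-I)v\prec n^{-1/2}|u||v|$ if $(u,v)$ is independent of $G^J$.*

*(b) If $u$ and $v$ are functions of the observations other than the $k$th, and of variables independent of the sample, then*
$$u'G^Jx_k\prec n^{-1/2}|u|,\qquad u'(G^{Jk}-G^J)v\prec n^{-1}|u||v|.$$

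**Proof.** (a) We may take $J=\{j+1,\dots,n\}$. The norm bound is in Lemma 5. That lemma also shows that $\|G^J-S_j^{-1}\|\prec n^{-1/2}$, and that $\sigma=n+1$ is overwhelming in Lemma 4 with $N=n$ and $L=n^\varepsilon$. Since $\varepsilon$ is arbitrary, Lemma 4 and polarization give the second assertion.

(b) The vector $G^{Jk}u$ is independent of $Z_k$. So $u'G^{Jk}x_k\prec n^{-1/2}|u|$ by (a), (C1) and (C3). This settles the case $k\in J$. For $k\notin J$ use
$$G^Jx_k=\frac{G^{Jk}x_k}{1+x_k'G^{Jk}x_k},\qquad G^{Jk}-G^J=\frac{G^{Jk}x_kx_k'G^{Jk}}{1+x_k'G^{Jk}x_k}.\tag{12}$$
∎

## 5. Existence of the estimators and accuracy of their weights

Let $\theta_i:=z_i/|z_i|$. By Proposition 6(a),
$$q_i(w^0)/s_i=\theta_i'G^i\theta_i=1+O_\prec(n^{-1/2}).\tag{13}$$
So the population distances $s_i$ nearly solve the leave-one-out equations. To pass to an exact solution we need a stability estimate. On the overwhelming event that all $G^i$ exist, define
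$$\Pi_{ij}:=\frac{(\theta_i'G^ix_j)^2}{\theta_i'G^i\theta_i}\ \ (j\ne i),\qquad\Pi_{ii}:=0,\qquad\tau:=\min_{i,k}\sum_j\min(\Pi_{ij},\Pi_{kj}).$$
Each row of $\Pi$ has sum 1.

**Lemma 7.** *Let $w_j=e^{\omega_j}w_j^0$, where all $\omega_j$ lie in an interval of length $D$. Let $m_i:=\log(q_i(w^0)/q_i(w))$. Then for all $i$ and $k$,*
$$m_i-m_k\le D-\tau(1-e^{-D}).$$

**Proof.** Fix $i$, and put $q:=q_i(w^0)$ and $c_j:=z_i'G^ix_j$ for $j\ne i$. Then $z_i=\sum_{j\ne i}c_jx_j$ and $c_j^2=q\Pi_{ij}$. We have
$$q_i(w)=\sup_{v\ne0}\frac{(v'z_i)^2}{\sum_{j\ne i}e^{\omega_j}(v'x_j)^2}.$$
The choice $v=G^iz_i$ gives $q_i(w)\ge q/\sum_j\Pi_{ij}e^{\omega_j}$. The Cauchy–Schwarz inequality gives $q_i(w)\le q\sum_j\Pi_{ij}e^{-\omega_j}$. Let the interval be $[b,b+D]$. Use the first bound for $i$, the second for $k$, and $\log r\le r-1$. This gives
$$m_i-m_k\le D-\sum_j\Pi_{ij}(1-e^{\omega_j-b-D})-\sum_j\Pi_{kj}(1-e^{b-\omega_j}).$$
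For each $j$ the two quantities in parentheses are nonnegative, and by concavity their sum is at least $1-e^{-D}$. ∎

**Lemma 8.** $1/\tau\prec1$.

**Proof.** Fix $\varepsilon>0$. Note that $W_j\ge1$ and $|x_j|^2\le W_j\prec1$. So by (12) and (13), on an overwhelming event
$$\Pi_{ij}\ge n^{-1-\varepsilon}(\theta_i'G^{ij}Z_j)^2\quad\text{for all }i\ne j.\tag{14}$$
Fix $i\ne k$, and divide the other indices into blocks with sizes between $n^{1/4}$ and $3n^{1/4}$. For a block $J$ let $u:=G^{J\cup\{i,k\}}\theta_i$ and $v:=G^{J\cup\{i,k\}}\theta_k$. By Proposition 6(a), $|u|+|v|\prec1$. Also, on an overwhelming event, $|u|\ge\theta_i'u\ge1/2$ and likewise $|v|\ge1/2$.

For $j\in J$, delete the remaining indices of $J\cup\{i,k\}$ one at a time. Since $|Z_j|\le\sqrt n$, Proposition 6(b) gives
$$\theta_i'G^{ij}Z_j=u'Z_j+O_\prec(n^{-1/4}),\qquad\theta_k'G^{kj}Z_j=v'Z_j+O_\prec(n^{-1/4}).$$
The $Z_j$, $j\in J$, are i.i.d. and independent of $(u,v)$. So by (C1), (C2) and (F1),
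$$\frac1{|J|}\sum_{j\in J}\min\{(\theta_i'G^{ij}Z_j)^2,(\theta_k'G^{kj}Z_j)^2\}\ge\frac\delta4-O_\prec(n^{-1/8}).$$
Summing over blocks and using (14), the event $\tau\ge n^{-\varepsilon}\delta/8$ is overwhelming. ∎

Lemma 7 controls weights only up to a common factor. That factor will be fixed by the identity $\sum h(t_i)=p$.

**Lemma 9.** *Let $0<\varepsilon<1/2$ and $\zeta:=n^{-1/2+\varepsilon}$. On an overwhelming event,*
$$\sum_ih(e^{-\zeta}s_i)<p<\sum_ih(e^{\zeta}s_i).$$

**Proof.** By (3),
$$\sum_ih(s_i)-p=\frac1n\sum_i(|Z_i|^2-p)=\frac\kappa n\sum_i(1-U_i).$$
Both $|Z|^2/p$ and $U$ have mean 1 and bounded moments. So this quantity is $O_\prec(\min(p,\kappa)n^{-1/2})$.

For $|r|\le1$ the derivative of $\sum_ih(e^rs_i)$ with respect to $r$ is at least
$$\frac1e\sum_i\frac{\alpha\kappa s_i}{(\kappa+s_i)^2}=\frac{\kappa}{e\,a}\cdot\frac1n\sum_iU_i|Z_i|^2.$$
By (C2), $EU|Z|^2=\sum_{l=1}^pE(e_p'Z)^2(e_l'Z)^2\ge p\delta^2$. The sample average differs from this mean by $O_\prec(pn^{-1/2})$. Finally $\kappa p/a\ge\min(p,\kappa)/2$, and the lemma follows. ∎

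**Theorem 10.** *Assume (C1)–(C3) and $\nu+d\le n$. Consider the leave-one-out estimator or, if $\nu+d\le(1-\delta)n$ and $\nu\le\sqrt n$, the ordinary estimator. It exists and is unique on an overwhelming event, and:*

*(a) $\max_i|\log(t_i/s_i)|\prec n^{-1/2}$ and $\max_i|\log(w_i/w_i^0)|\prec n^{-1/2}$;*

*(b) $\|\hat A-n^{-1}\sum_iZ_iZ_i'\|\prec n^{-1/2}$;*

*(c) $u'(\hat S^{-1}-I)v\prec n^{-1/2}$ for any fixed unit vectors $u,v$.*

**Proof.** Fix $0<\varepsilon<1/8$ and let $\zeta:=n^{-1/2+\varepsilon}$. Take $n$ large. Work on the overwhelming event where $\tau\ge n^{-\varepsilon}$, the inequalities of Lemma 9 hold, and $|\log(q_i(w^0)/s_i)|\le\zeta$ for all $i$.

Represent a positive vector $t$ by $\ell_i:=\log(s_i/t_i)$. Let $|\ell|_*$ be the length of the smallest interval containing 0 and all the $\ell_i$. This is a norm, and $\max_i|\ell_i|\le|\ell|_*$. By Lemma 9,
$$\sum_ih(t_i)=p\quad\Longrightarrow\quad\min_i\ell_i\le\zeta\ \text{ and }\ |\ell|_*\le\max_{i,k}(\ell_i-\ell_k)+\zeta.\tag{15}$$
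The functions $f$ and $g$ are nonincreasing, while $tf(t)$ and $tg(t)$ are increasing. So $\log(f(t_i)/f(s_i))$ and $\log(g(t_i)/g(s_i))$ lie between 0 and $\ell_i$.

First consider the leave-one-out estimator. Given $t$, let $t_i^+:=c\,q_i(f(t_1),\dots,f(t_n))$, where $c>0$ is the unique number with $\sum h(t_i^+)=p$. Such a $c$ exists because the sum increases from 0 to $a>p$. The resulting map $\ell\mapsto\ell^+$ is continuous. With $D:=|\ell|_*$, Lemma 7 and (15) give
$$|\ell^+|_*\le D-\tau(1-e^{-D})+3\zeta.\tag{16}$$
The right side is nondecreasing in $D$ and is less than 1 at $D=1$. By Brouwer's theorem there is a fixed point with $D\le1$, and by (16) it has $D\le6\zeta/\tau$.

At the fixed point $q_i=t_i/c$, so the leverages are $f(t_i)t_i/(c+f(t_i)t_i)$, and their sum is $p$. This sum is strictly decreasing in $c$, and at $c=1$ it equals $\sum h(t_i)=p$. So $c=1$ and we have a solution. Proposition 1(b) gives its uniqueness, and also the existence of the ordinary estimator when $\alpha<1$.

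Now let $t$ and $w$ belong to the ordinary estimator, and again put $D:=|\ell|_*$. We have $0\le\rho(s_i)-1\le\kappa U_i/(\delta n)\prec n^{-1/2}$, so we may assume $\rho(s_i)\le1+\zeta$ for all $i$. The numbers
$$\omega_i:=\log(w_i/w_i^0)=\log(g(t_i)/g(s_i))+\log\rho(s_i)$$
then lie in an interval of length $D+\zeta$. By (5), the $m_i$ of Lemma 7 are
$$m_i=\log(q_i(w^0)/s_i)+\ell_i+\log\rho(t_i).$$
Let $i$ maximize and $k$ minimize $\ell$. Then $\log\rho(t_i)\ge0$. Since $\ell_k\le\zeta$ by (15), also $\log\rho(t_k)\le2\zeta$. So by (15) and Lemma 7,
$$D\le m_i-m_k+5\zeta\le D-\tau(1-e^{-D})+6\zeta.$$
Hence $D\le12\zeta/\tau$. As $\varepsilon$ is arbitrary, (a) holds for both estimators.

By (a), $\hat A$ lies between multiples $1\pm O_\prec(n^{-1/2})$ of $n^{-1}\sum Z_iZ_i'$, whose norm is $O_\prec(1)$ by (F2). This proves (b). In the same way $\|\hat S^{-1}-G\|\prec n^{-1/2}$, and Proposition 6(a) gives (c). ∎

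For the ordinary estimator, (c) shows that $\hat\Sigma^{-1}$ estimates $\Sigma^{-1}/(1-\alpha)$ entry by entry. Thus $\hat\Sigma$ is not consistent in operator norm when $d/n$ stays away from 0.

## 6. The delta-method in high dimension

The errors in the weights are of order $n^{-1/2}$, so they contribute to the limit law. The next lemma evaluates their averages. Let $\omega_j:=\log(w_j/w_j^0)$, and put
$$\hat G:=\hat S^{-1}=\Big(\sum_je^{\omega_j}x_jx_j'\Big)^{-1},\qquad\hat G^i:=\Big(\sum_{j\ne i}e^{\omega_j}x_jx_j'\Big)^{-1}.$$
Note that $\hat G^i$ depends on the $i$th observation through the $\omega_j$. Let $E_z$ integrate over a copy of $z$ independent of the sample.

**Lemma 11.** *Assume the hypotheses of Theorem 10. Let $\varphi$ and $\chi$ be nonrandom measurable functions into $\mathbb R^p$ such that $|\varphi(z)|$ and $|\chi(z)|$ have bounded moments of each order. Then*
$$\frac1n\sum_i\varphi(z_i)'(\hat G^i-I)\chi(z_i)=E_z\,\varphi(z)'(\hat G-I)\chi(z)+O_2(1/n).$$

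**Proof.** In this proof take $\lambda=n^{-2}$ in the definition of $G^J$. This changes $G^J$ by $O_\prec(n^{-2})$ in norm. It also ensures $\|G^J\|\le n^2$, so that (4) applies to the variables $\Xi$ below. Since $\max_j|\omega_j|\prec n^{-1/2}$, in operator norm
$$\hat G^i=G^i-\sum_{j\ne i}\omega_jG^ix_jx_j'G^i+O_\prec(1/n),\tag{17}$$
and likewise for $\hat G$, with the sum over all $j$.

For $j\notin J$ define
$$\Xi_0^J(z):=\varphi(z)'(G^J-I)\chi(z),\qquad\Xi_j^J(z):=(\varphi(z)'G^Jx_j)(x_j'G^J\chi(z)).$$
Let $\phi_0:=n^{-1/2}$, and $\phi_j:=n^{-1}$ for $j\ge1$. Suppose $|J|\le2$, and $z$ is an independent copy or is $z_i$ with $i\in J$. Then Proposition 6 gives, for $j=0,1,\dots,n$ and $k\notin J\cup\{j\}$,
$$\Xi_j^J(z)\prec\phi_j,\qquad\Xi_j^J(z)-\Xi_j^{Jk}(z)\prec\phi_jn^{-1/2}.\tag{18}$$
By (17), the difference of the two main terms in the lemma is
$$\Delta_0-\sum_{j=1}^n\omega_j\Delta_j+O_\prec(1/n),\qquad\Delta_j:=\frac1n\sum_{i\ne j}\Xi_j^i(z_i)-E_z\Xi_j^\emptyset(z).\tag{19}$$

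Fix $j$. For distinct $i,k\ne j$ let
$$\xi_i:=\Xi_j^i(z_i)-E_z\Xi_j^i(z),\qquad\xi_i^k:=\Xi_j^{ik}(z_i)-E_z\Xi_j^{ik}(z).$$
Both have mean 0 when integrated over $z_i$ alone, and $\xi_i^k$ does not depend on $z_k$. Hence $E\xi_i\xi_k^i=E\xi_i^k\xi_k=E\xi_i^k\xi_k^i=0$, and
$$E\xi_i\xi_k=E(\xi_i-\xi_i^k)(\xi_k-\xi_k^i).$$
By (18) and (4) this is at most $Cn^\varepsilon\phi_j^2/n$, while $E\xi_i^2\le Cn^\varepsilon\phi_j^2$. Also by (18), $E_z\Xi_j^i(z)-E_z\Xi_j^\emptyset(z)\prec\phi_jn^{-1/2}$. It follows that
$$\|\Delta_j\|_2\le Cn^\varepsilon\phi_jn^{-1/2}.$$
So $\Delta_0$ has $L^2$ norm at most $Cn^{-1+\varepsilon}$. On the overwhelming event where $\max_j|\omega_j|\le n^{-1/2+\varepsilon}$, the sum in (19) is bounded by $n^{-1/2+\varepsilon}\sum_j|\Delta_j|$. That variable has $L^2$ norm at most $Cn^{-1+2\varepsilon}$. ∎

Here is the main result. In fixed dimension, the corresponding expansion is the one that gives Theorem 20 of DSW.

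**Theorem 12.** *Let $\nu>1$, $\nu+d\le n$ and $P\in\mathcal V$, with $P$ standardized so that $A=I$. Assume (C1)–(C3). Let $T$ be any nonrandom symmetric matrix with $\|T\|_{\rm tr}\le1$, and let $\psi:=\operatorname{tr}(T\Psi)$. Then $\psi(z)$ has mean 0 and bounded moments of each order, and*
$$\operatorname{tr}\big(T(\hat A-A)\big)=\frac1n\sum_{i=1}^n\psi(z_i)+O_2(\gamma),$$
*where:*

*(a) $\gamma=1/n$ for the leave-one-out estimator;*

*(b) $\gamma=\nu/n$ for the ordinary estimator, provided that $\nu+d\le(1-\delta)n$ and $\nu\le\sqrt n$.*

**Proof.** Take $B$ from Lemma 2, so that $\psi=Z'BZ-\operatorname{tr}B$. Since $\|B\|_{\rm tr}\le2/\delta$, (C1) shows that $Z'BZ$ has bounded moments. Put $M:=\mathcal KB$. For unit $v$ we have $v'Mv=E[(Z'BZ)(v'Z)^2]/a$, so $\|M\|\le C/a$.

In both cases $1/n\le\gamma\le n^{-1/2}$. By Theorem 10(a),
$$\rho_i-1\prec\gamma,\qquad g(t_i)/g(s_i)-1\prec n^{-1/2},\qquad\|\hat G^i-G^i\|\prec n^{-1/2}.\tag{20}$$
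By (5), $t_i=\rho_is_i\,\theta_i'\hat G^i\theta_i$. Since $s_i/(\kappa+s_i)=|Z_i|^2/a\le1$, (13) and (20) give
$$\frac{g(t_i)}{g(s_i)}=\frac{\kappa+s_i}{\kappa+t_i}=1-\frac{Z_i'(\hat G^i-I)Z_i}a+O_\prec(\gamma).$$
Now $\operatorname{tr}(B\hat A)=n^{-1}\sum_i(Z_i'BZ_i)\,g(t_i)/g(s_i)$. Apply Lemma 11 with $\varphi=(Z'BZ)Z/\sqrt a$ and $\chi=Z/\sqrt a$ to get
$$\operatorname{tr}(B(\hat A-I))=\frac1n\sum_i\psi(z_i)-\operatorname{tr}(M(\hat G-I))+O_2(\gamma).\tag{21}$$

It remains to express the last trace in terms of $\hat A$. The $i$th leverage is $h(t_i)$, so $\hat Gz_i=(1-h(t_i))\hat G^iz_i$. Also $w_i(1-h(t_i))=\rho_ig(t_i)$. Thus $\hat G\hat S=I$ can be written as
$$I=\sum_i\rho_ig(t_i)\,\hat G^iz_iz_i'.$$
Multiplying by $M$ and taking traces,
$$\operatorname{tr}M=\sum_i\rho_ig(t_i)\,z_i'Mz_i+\sum_i\rho_ig(t_i)\,z_i'M(\hat G^i-I)z_i.$$
We have $|MZ||Z|\le C$. So by (20) the first sum is $\operatorname{tr}(M\hat A)+O_\prec(\gamma)$. By (20) and Proposition 6(a), $Z_i'M(\hat G^i-I)Z_i\prec n^{-1/2}$. The second sum is therefore
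$$\frac1n\sum_iZ_i'M(\hat G^i-I)Z_i+O_\prec(1/n).$$
Apply Lemma 11 with $\varphi=\sqrt a\,MZ$ and $\chi=Z/\sqrt a$. Since $EZZ'=I$, the second sum is $\operatorname{tr}(M(\hat G-I))+O_2(1/n)$. Hence
$$\operatorname{tr}(M(\hat G-I))=-\operatorname{tr}(M(\hat A-I))+O_2(\gamma).\tag{22}$$
Combining (21) and (22) gives
$$\operatorname{tr}\big((\mathcal HB)(\hat A-I)\big)=\frac1n\sum_i\psi(z_i)+O_2(\gamma).$$
Finally $\mathcal HB=T+\beta e_pe_p'$, and $e_p'(\hat A-I)e_p=0$ by (5). ∎

For unit $u,v\in\mathbb R^d$ let $\vartheta$ be $u'\mu$ or $u'\Sigma v$, and let $\hat\vartheta$ be its estimate. Its influence function $\psi$ is $(u',0)\Psi e_p$ or $(u',0)\Psi(v',0)'$ respectively. Put $\sigma^2:=E\psi^2$. By equivariance, every linear contrast of location, and every entry of the scatter matrix in any coordinates, can be treated in this way.

To estimate $\sigma^2$ one can use a grouped jackknife, cf. Shao and Wu (1989). Take $k:=\lfloor n^\delta\rfloor$ disjoint blocks of $m:=\lfloor n/k\rfloor$ observations. Let $\hat\vartheta_{(b)}$ be the estimate, with the same $\nu$, from the $n-m$ observations outside block $b$. Put
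$$\hat\sigma^2:=\frac{(n-m)^2}{mk}\sum_{b=1}^k(\hat\vartheta-\hat\vartheta_{(b)})^2 .$$

**Corollary 13.** *Assume (C1), (C2), $\nu+d\le(1-\delta)n$ and $\sigma^2\ge\delta$. For the ordinary estimator assume also $\nu\le n^{1/2-\delta}$. Then as $n\to\infty$, uniformly over all such $d,\nu,P,u,v$,*
$$\sqrt n\,(\hat\vartheta-\vartheta)/\sigma\to N(0,1)\ \text{ in distribution},\qquad\hat\sigma/\sigma\to1\ \text{ in probability}.$$
*So the normal confidence intervals based on $\hat\vartheta$ and $\hat\sigma$ have asymptotically correct coverage.*

**Proof.** By (2), $\hat\vartheta-\vartheta$ is an entry of $\hat A-I$, minus $(u'\hat\mu)(v'\hat\mu)$ in the case of scatter. That product is $O_\prec(1/n)$ by Theorem 10(b) and (F1). So Theorem 12 gives
$$\hat\vartheta-\vartheta=\bar\psi+O_2(n^{-1/2-\delta}),$$
where $\bar\psi$ is the sample mean of $\psi$. Lyapunov's theorem gives the first assertion.

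The same expansion holds for each subsample, since for large $n$ we have $\nu+d\le(1-\delta/2)(n-m)$ and $\nu\le\sqrt{n-m}$. Subtracting,
$$\frac{n-m}{\sqrt m}(\hat\vartheta-\hat\vartheta_{(b)})=\frac1{\sqrt m}\sum_{i\in\text{block }b}\psi(z_i)-\sqrt m\,\bar\psi+O_2(n^{-\delta/2}).$$
As $b$ varies, the first terms on the right are i.i.d. with mean 0, variance $\sigma^2$ and bounded fourth moments. The averages over $b$ of the squares of the other two terms tend to 0 in probability. The second assertion follows. ∎

**Remark.** No limit law is claimed for entries of the inverse matrices, for which Theorem 10(c) gives only a rate. I have not determined whether the restriction on $\nu$ for the ordinary estimator is sharp, or how many moments in (C1) are needed.

## 7. The sample covariance matrix

Let $\nu=n-d>1$, so that $\alpha=1$ and $f\equiv1/\kappa$ with $\kappa=n-d-1$. The leave-one-out estimator then needs no iteration. If $h_i$ are the unweighted leverages of the $z_i$, its weights are $g(t_i)=(1-h_i)/(n-d-1)$. Under (C1)–(C3), Theorem 12(a) applies to the mean and covariance formed with these weights.

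Let $\bar X$ be the sample mean and $V_n:=n^{-1}\sum_i(X_i-\bar X)(X_i-\bar X)'$.

**Corollary 14.** *Let $\nu=n-d>1$, and assume (C1)–(C3). In coordinates where the $t_{n-d}$ functionals of $P$ are $\mu=0$ and $\Sigma=I$, for fixed unit $u,v$ and fixed $y\in\mathbb R^d$,*
$$\frac{n-d-1}n\,u'V_n^{-1}v=u'v+O_\prec(n^{-1/2}),$$
$$\frac{n-d-1}n\Big(1+(y-\bar X)'V_n^{-1}(y-\bar X)\Big)=(1+|y|^2)\big(1+O_\prec(n^{-1/2})\big).$$

**Proof.** Here $\hat S$ is $n/\kappa$ times the matrix (2) formed from $(\bar X,V_n)$. The inverse of that matrix has upper left block $V_n^{-1}$. Its quadratic form at $(y',1)'$ is $1+(y-\bar X)'V_n^{-1}(y-\bar X)$, by DSW (Proposition 4). Apply Theorem 10(c). ∎

**Example.** Let $\xi$ be standard normal, and let $X=e_1+\xi$ or $X=-e_1+2\xi$ with probability $1/2$ each. Then $EX=0$. Let $d/n\to c\in(0,1)$ and $\nu=n-d$. Proposition 3 applies with $R\in\{1,2\}$. Condition (C3) holds because $W=1+z'A^{-1}z/\kappa$ and $\|A^{-1}\|$ is bounded.

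By symmetry $\mu=\mu_1e_1$ and $\Sigma=\operatorname{diag}(\sigma_1^2,\sigma_2^2,\dots,\sigma_2^2)$. By Proposition 3, $\mu_1$ is bounded and $\sigma_1,\sigma_2$ are bounded above and below. The weight $U$ is bounded and equals $n/(\nu+R^2d/\sigma_2^2)+o_P(1)$. Thus, with $X^{(1)}$ the first coordinate of $X$,
$$\mu_1=E\,UX^{(1)}=\frac12\Big(\frac n{\nu+d/\sigma_2^2}-\frac n{\nu+4d/\sigma_2^2}\Big)+o(1),$$
which is bounded away from 0. By Corollary 14, applied at the true mean,
$$\frac{n-d}d\,\bar X'V_n^{-1}\bar X=1+\frac nd\cdot\frac{\mu_1^2}{\sigma_1^2}+o_P(1).$$
Hotelling's test refers the left side to an $F_{d,n-d}$ distribution, which concentrates at 1. So at any fixed level it rejects the true hypothesis $EX=0$ with probability tending to 1. To first order, the statistic measures the distance of the hypothesized point from the $t_{n-d}$ location.

## 8. Appendix

*Inequalities used in the proofs.*

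**(F1)** [Burkholder (1973), with Minkowski's inequality.] If $M_j$ is a real martingale with $M_0=0$, and $k\ge2$, then
$$\big\|\max_j|M_j|\big\|_k\le C_k\Big(\sum_j\|M_j-M_{j-1}\|_k^2\Big)^{1/2}.$$
In particular, an average of $m$ i.i.d. centered variables with bounded moments is $O(m^{-1/2})$ in each $L^k$.

**(F2)** [Tropp (2012, Theorem 1.1).] Let $Y_i$ be independent random $p\times p$ matrices with $0\le Y_i\le I$ and $\|\sum EY_i\|\le1$. Then $\Pr(\|\sum Y_i\|\ge t)\le p(e/t)^t$ for $t\ge e$.

**(F3)** [Oliveira (2016, Theorem 1.1).] Let $Y_1,\dots,Y_m$ be i.i.d. in $\mathbb R^r$, with $EY_1Y_1'=I$ and $E(v'Y_1)^4\le K^2$ for unit $v$. There is an absolute constant $C$ such that for $b>0$, with probability at least $1-2e^{-b}$,
$$\lambda_{\min}\Big(\frac1m\sum_iY_iY_i'\Big)\ge1-CK\sqrt{(r+b)/m}.$$

**(F4)** [Anderson (1955).] If $\xi$ is standard normal and $D$ is a convex set symmetric about 0, then $\Pr(\xi+y\in D)\le\Pr(\xi\in D)$ for every $y$.
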